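# Minimum Concave Cost Flow Over a Grid with One Echelon of Sources and $k$ Echelons of Sinks

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimum concave cost flow over an uncapacitated grid with $L+1$ echelons and $T$ periods is NP-hard, but it is known to be solvable in time $T^{O(L^2)}$ when all sources lie in one echelon. We consider this case with nonnegative concave costs given by a value oracle. If the sinks lie in $k$ further echelons, with $k$ fixed, we solve the problem for arbitrary $L$ in $O(LT^{6k-2})$ time with $O(LT^{4k-1})$ queries. The query exponent is optimal up to an additive constant: for $k\ge5$, every algorithm needs $\Omega(T^{4k-16})$ queries on some grids with $L\le 26k$. For a single source and $k\ge2$, the query exponent lies between $2k-2$ and $2k+1$. The algorithm restricts the send-and-split method to a small family of terminal sets. The lower bounds come from a grid whose cost contains the square of a sum of independently chosen numbers.

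**Keywords** Concave cost flow · Grid network · Multi-echelon lot-sizing · Oracle complexity

## 1 Introduction

This paper concerns the uncapacitated minimum concave cost flow problem over a grid (CFG), as formulated by He, Ahmed and Nemhauser [5]. The network $G=(V,A)$ has a node $v_{l,t}$ for each *echelon* $l\in\{0,\dots,L\}$ and each *period* $t\in\{1,\dots,T\}$. It has *forward* arcs $(v_{l,t},v_{l,t+1})$ and *downward* arcs $(v_{l,t},v_{l+1,t})$. Given supplies $b(v)$, the problem is

$$
\min\ \sum_{a\in A}c_a(x_a)\quad\text{s.t.}\quad \sum_{a\in\delta^+(v)}x_a-\sum_{a\in\delta^-(v)}x_a=b(v)\ \ (v\in V),\qquad x\ge0. \tag{1}
$$

Nodes with $b(v)>0$ are sources and nodes with $b(v)<0$ are sinks. Each $c_a:[0,\infty)\to[0,\infty)$ is concave and is given by a value oracle. We assume that (1) is feasible. Running times count arithmetic operations, comparisons and queries.

He et al. [5] proved that CFG is polynomial for fixed $L$ in two cases: one echelon of sources with two echelons of sinks, and a single source with sinks anywhere. In the first case their dynamic program (DP) has $O(T^{10L})$ states per stage. Two later results are closest to ours. Ahmed, He, Li and Nemhauser [1, Theorem 4.1] allowed one echelon of sources with sinks anywhere, in time $O(LT^{8L^2+4L+1})$ in our notation. Zhao and Zhang [12] showed that multi-echelon lot-sizing, which has a single source, is polynomial when the number of echelons with demand is fixed.

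Suppose that all sources lie in one echelon and that $k\ge1$ other echelons contain sinks. Throughout, $k$ is fixed, and hidden constants may depend on $k$ but not on $L$. We prove four results.

1. CFG can be solved in $O(LT^{6k-2})$ time with $O(LT^{4k-1})$ queries, even with backlogging (Theorem 2).

2. For $k\ge5$, every algorithm, deterministic or randomized, needs $\Omega(T^{4k-16})$ queries on some grids with $L\le26k$. For a single source and $k\ge2$, $\Omega(T^{2k-2})$ queries are needed and $O(LT^{2k+1})$ suffice. These bounds are unconditional (Theorems 2 and 4).

3. The coefficient of $k$ in the time exponent is tied to the min-plus matrix product. An $O(N^\mu)$ product gives time $O(LT^{\mu(2k-1)+2})$ (Theorem 3). Conversely, for $k\ge7$, time $O(T^e)$ on grids with $L\le 26k$ gives time $O(N^{e/(2k-12)})$ for the minimum weight triangle problem (Theorem 5).

4. Under the Exponential Time Hypothesis (ETH), the time exponent must grow linearly in $k$ even for a single source and explicit fixed-charge costs (Theorem 6).

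The first result removes the assumption that $L$ is fixed from the two-echelon theorem of [5], and solves that case in $O(LT^{10})$ time. It extends the polynomial case of [12] from one source to a full echelon of sources. With $k=L$ it lowers the exponent of [1] from $8L^2+4L+1$ to $6L-2$, and by the second result no exponent sublinear in $L$ is possible.

Neither hypothesis can be dropped unless P = NP. CFG is NP-hard when $k$ is unbounded, and also when the sources and the sinks may each occupy two or more echelons [1]. Reversing the arcs and rotating the grid exchanges sources and sinks, so our results also apply to $k$ echelons of sources and one echelon of sinks.

Two of the models that motivated [5] become polynomial for supply chains of any length.

**Remanufacturing.** Used products arrive at echelon 0 in every period and pass through $L$ processing stages, of which $k$ face external demand. An optimal plan can be found in $O(LT^{6k-2})$ time.

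**Planning with initial inventories.** Suppose that every echelon starts with some stock. As in [5], one prepends at most $L$ periods and brings each stock from a new source in echelon 0 along a path of its own. With $k$ echelons of demand, the running time is $O(L(L+T)^{6k-2})$.

Other related algorithms come mostly from lot-sizing. The DP of Wagner and Whitin [9] was extended by Zangwill [10] to several echelons with final demand, and by Zhang et al. [11] to two echelons with intermediate demand. Hwang et al. [6] removed $L$ from the exponent for a different model, with final demand and a constant production capacity. The send-and-split method of Erickson et al. [4], a relative of the Steiner tree recursion of Dreyfus and Wagner [3], is polynomial in planar networks whose sources and sinks lie on a fixed number of faces. This covers $k=1$, but an interior echelon of sinks may require $\Omega(T)$ faces.

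Section 2 describes the DP and Section 3 proves the upper bounds. Section 4 builds the network from which Section 5 derives the lower bounds. Section 6 lists what remains open.

## 2 The solution approach.

In this section and the next, $A$ may be any set of forward arcs, downward arcs and *backward* arcs $(v_{l,t+1},v_{l,t})$. Backward arcs model backlogging.

A nonnegative concave function on $[0,\infty)$ is nondecreasing. After subtracting constants we may assume $c_a(0)=0$, and then $c_a$ is also subadditive. Every feasible flow is a convex combination of extreme flows plus a nonnegative circulation, so some extreme flow is optimal. In an extreme flow $f$, the arcs with positive flow have linearly independent columns in (1). They therefore include no two opposite arcs, and they form an undirected forest on $V$, which we denote by $G_f$.

No arc goes up, so we may delete the echelons above the sources and below the last sink. Thus the sources lie in echelon 0 and the sinks lie in echelons $0<r_1<\dots<r_k=L$. Sinks in echelon 0 are allowed as well. Let $W$ be the set of all nodes in echelons $0,r_1,\dots,r_k$, and write $b(S)=\sum_{v\in S}b(v)$.

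The DPs of [1, 5] sweep across the grid and store one number per echelon, which puts $L$ in the exponent. We use instead the recursion of [4], restricted to a family $\mathcal F$ of nonempty subsets of $W$ that contains $W$ and all singletons.

1. *States.* A state is a pair $(S,v)$ with $S\in\mathcal F$ and $v\in V$. An *$(S,v)$-flow* is a nonnegative flow for the supply vector obtained by restricting $b$ to $S$ and adding $-b(S)$ at $v$.

2. *Sending.* If $b(S)>0$, let $d_S(u,v)$ be the distance from $u$ to $v$ under the arc lengths $c_a(b(S))$. If $b(S)<0$, let it be the distance from $v$ to $u$ under the lengths $c_a(-b(S))$. If $b(S)=0$, let it be 0. Distances may be infinite.

3. *Splitting.* A *split* of $S\in\mathcal F$ is a pair of disjoint sets $S_1,S_2\in\mathcal F$ with union $S$.

4. *The recursion.* Put $F(\{u\},v)=d_{\{u\}}(u,v)$, and for $|S|\ge2$ put
$$
F(S,v)=\min_{u\in V}\Big\{d_S(u,v)+\min_{(S_1,S_2)\text{ a split of }S}\big[F(S_1,u)+F(S_2,u)\big]\Big\}. \tag{2}
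$$

The triangle inequality for $d_S$ gives
$$
F(S,v)\le F(S,u)+d_S(u,v). \tag{3}
$$

**Proposition 1** *If $F(S,v)$ is finite, then tracing back the recursion yields an $(S,v)$-flow of cost at most $F(S,v)$.*

*Proof* The zero flow is a $(\{u\},u)$-flow. For a split of $S$, the sum of an $(S_1,u)$-flow and an $(S_2,u)$-flow is an $(S,u)$-flow. Adding $|b(S)|$ units along the path that defines $d_S(u,v)$ turns an $(S,u)$-flow into an $(S,v)$-flow. By subadditivity, the cost of a sum of flows is at most the sum of their costs. The statement follows by induction on $|S|$. □

Since $b(W)=0$, a $(W,v)$-flow is feasible for (1). We need a small family $\mathcal F$ for which $F(W,v)$ does not exceed the optimal value.

## 3 Sources in echelon 0 and $k$ echelons of sinks.

Let $h=1$ if there is a single source and $h=2$ otherwise, and put
$$\nu=h(k-1)+1.$$
We arrange $W$ in $k$ *lines*. The *boundary line* is the cyclic sequence $v_{0,1},\dots,v_{0,T},v_{L,T},\dots,v_{L,1}$. The *inner lines* are the echelons $r_1,\dots,r_{k-1}$, read from left to right.

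A *change* of a set along a sequence is a pair of consecutive nodes of which exactly one belongs to the set. Call $S\subseteq W$ *admissible* if it has at most 2 changes along the boundary line and at most $2h$ along each inner line. An admissible set has at most $2\nu$ changes in total. From now on $\mathcal F$ is the family of nonempty admissible sets.

We state the structural result first and postpone its proof.

**Theorem 1** *If all sources lie in echelon 0, then $F(W,v)$ is the optimal value of (1) for every node $v$. Moreover, every positive arc flow in an extreme flow equals $b(S)$ for some admissible set $S$.*

*Remark 1* For $k=1$ and no sinks in echelon 0, the second statement expresses every arc flow as a difference of two numbers, each a cumulative supply or a cumulative demand. This is the analogue for arcs of the inflow formula in [5, Theorem 1].

**Theorem 2** *For fixed $k$, CFG with one echelon of sources and $k$ further echelons of sinks can be solved, with or without backlogging, in $O(LT^{6k-2})$ time with $O(LT^{4k-1})$ queries. For a single source the bounds are $O(LT^{3k+1})$ and $O(LT^{2k+1})$.*

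The single-source bounds are included for comparison with Section 5. Polynomiality in that case is due to [12].

*Proof* We store a set by the positions of its changes and the membership of the first node of each line. Hence $|\mathcal F|=O(T^{2\nu})$ and table access takes constant time. Prefix sums give $b(S)$ and $|S|$ in constant time.

Given a split, color $S_1$ with 1, $S_2$ with 2, and the rest of $W$ with 0. Two consecutive nodes of different colors form a change of exactly two of the sets $S_1$, $S_2$, $S_1\cup S_2$. The coloring therefore has at most $3\cdot2\nu/2=3\nu$ color changes. So there are $O(T^{3\nu})$ splits over all sets together, and they can be listed within that time. We process the sets in order of size. The inner minima of (2), over all $O(LT)$ nodes, take $O(LT^{3\nu+1})$ time.

For fixed $S$, the outer minimum is a shortest path computation with given initial labels. If $b(S)>0$, visit the echelons from top to bottom. In each one, relax the arcs entering from above, then the forward arcs from left to right, then the backward arcs from right to left. This is correct because a simple path moves in only one direction within an echelon. The case $b(S)<0$ is symmetric, and for $b(S)=0$ we take the smallest label. Each set thus needs $O(LT)$ time and queries, for a total of $O(LT^{2\nu+1})$.

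Theorem 1 and Proposition 1 now give an optimal flow. Finally, $\nu=2k-1$ when $h=2$ and $\nu=k$ when $h=1$. □

To prove Theorem 1, we extend $G_f$ to a spanning tree whose fundamental cuts divide every echelon into few intervals. This idea is due to Ahmed et al. [1, Section 4], who use it to count possible arc flows. We prove the version that (2) requires, in which the tree has maximum degree three.

A *run* of a forest is a connected component of the subgraph induced by one echelon, so it consists of consecutive nodes. An *upward edge* of a run joins it to the preceding echelon.

**Proposition 2** *For every extreme flow $f$, the full undirected grid has a spanning tree $\tau\supseteq G_f$ in which every run outside echelon 0 has an upward edge. If $h=1$, then $\tau$ can be chosen to contain all edges of echelon 0.*

*Proof* Consider a run of $G_f$ with no source and no upward edge. No flow enters it. By conservation, no flow leaves it and $b$ vanishes on it. If the run had an edge, its leftmost node would violate conservation. Hence the run is an isolated node.

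For $l=1,\dots,L$ in turn, join every isolated node of echelon $l$ to the node above it. Each new edge attaches a node that is still isolated, so no cycle arises. Now every run outside echelon 0 has an upward edge, and therefore every component meets echelon 0. Add edges of echelon 0 as long as this can be done without creating a cycle. The result is a spanning tree.

If $h=1$, all runs of $G_f$ in echelon 0 except one are isolated nodes, so these runs lie in different components. Attaching isolated nodes from lower echelons preserves this. Hence the last step adds all missing edges of echelon 0. □

The added edges carry no flow and need not correspond to arcs in $A$.

We refine $\tau$ to a tree $\hat\tau$. Replace each node $v$ by a horizontal path $v^-,v,v^+$. Replace each edge $\{u,v\}$ of $\tau$, where $v$ is to the right of $u$ or below it, by $\{u^+,v^-\}$. Draw $v_{l,t}^{\pm}$ in echelon $l$ at position $t\pm\frac13$. Then $\hat\tau$ is drawn without crossings in a rectangle whose top and bottom sides contain echelons 0 and $L$. Original nodes have degree two, all nodes have degree at most three, and every run outside echelon 0 still has an upward edge.

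**Proposition 3** *Let $e$ be an edge of $\hat\tau$, and let $X$ be the node set of a component of $\hat\tau-e$. Then $X\cap W$ is admissible.*

*Proof* Both $X$ and its complement are connected in $\hat\tau$. If four nodes on the boundary of the rectangle alternated between them, the rectangle would contain two disjoint paths with interlacing ends, which is impossible. So $X$ has at most two changes along the boundary line.

Let $n_l$ be the number of changes of $X$ along the $3T$ nodes of echelon $l$ of $\hat\tau$. The same argument gives $n_0\le2$.

Fix $l\ge1$ and choose one upward edge for each run of echelon $l$. For a node $z$ of this echelon, let $\rho(z)$ be the upper end of the edge chosen for its run. Since edges do not cross, $\rho$ is nondecreasing from left to right. Hence the set $\{z:\rho(z)\in X\}$ has at most $n_{l-1}$ changes.

The nodes $z$ and $\rho(z)$ lie on different sides of $e$ exactly when the tree path between them uses $e$. Let $J_l$ be the set of such $z$. There are three cases.

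1. If $e$ is the chosen edge of a run of echelon $l$, then $J_l$ is that run.
2. If $e$ lies within a run of echelon $l$, then $J_l$ is the part of the run that $e$ separates from the chosen edge.
3. Otherwise $J_l$ is empty.

Thus $J_l$ is an interval, and it is nonempty for at most one $l$. Reversing membership on an interval adds at most two changes. Therefore $n_l\le n_0+2\le4$ for all $l$.

If $h=1$, echelon 0 is a single run. If $e$ lies in it, then $n_0=1$ and every $J_l$ is empty. Otherwise $n_0=0$. In both cases $n_l\le2$ for all $l$. Passing to the subsequence of original nodes cannot increase the number of changes. □

*Proof (of Theorem 1)* Let $f$ be an extreme flow. Root $\hat\tau$ at the leaf $v_{0,1}^-$. For a node $z$ of $\hat\tau$, let $\pi(z)$ be the grid node from which it arose. Let $S_z$ be the set of nodes of $W$ in the subtree of $z$, and let $C_z$ be the cost of $f$ on the edges of that subtree. Each $S_z$ is admissible, by Proposition 3 or, at the root, because $S_z=W$.

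Let $y$ be a child of $z$, and let $c(y,z)$ be the cost of $f$ on the edge between them. We claim that
$$d_{S_y}(\pi(y),\pi(z))\le c(y,z). \tag{4}$$
If $\pi(y)=\pi(z)$, both sides are zero. Otherwise the edge comes from an edge of $\tau$, and no other edge of its fundamental cut carries flow. Since $b$ vanishes outside $W$, the net flow from $\pi(y)$ to $\pi(z)$ is $b(S_y)$. If this number is nonzero, a single arc carries it, in the direction given by its sign. This proves (4). As complements of admissible sets are admissible, it also proves the second statement of the theorem.

We show by induction from the leaves that $F(S_z,\pi(z))\le C_z$ whenever $S_z\ne\emptyset$. An original node has one child, and every other node has at most two. So $S_z$ is the disjoint union of at most two nonempty parts, each of which is either $\{z\}$ or $S_y$ for a child $y$. For a part of the first kind, $F(\{z\},z)=0$. For a part of the second kind, (3), (4) and the induction hypothesis give
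$$F(S_y,\pi(z))\le C_y+c(y,z).$$
If there is one part, we are done. If there are two, they form a split of $S_z$, and we apply (2) with $u=v=\pi(z)$.

At the root, this shows that $F(W,v_{0,1})$ is at most the cost of $f$. Since $d_W=0$, the value $F(W,v)$ does not depend on $v$. Taking $f$ optimal and using Proposition 1 completes the proof. □

The split step dominates the running time. As in Valiant's parsing algorithm [8], it can be carried out by matrix products. The *min-plus product* of matrices $P$ and $Q$ has entries $\min_q(P_{pq}+Q_{qr})$.

**Theorem 3** *Suppose that the min-plus product of two real $N\times N$ matrices can be computed in (expected) time $O(N^\mu)$, where $\mu\ge2$. Then the problem of Theorem 2 can be solved in (expected) time $O(LT^{\mu\nu+2})$, where $\nu=2k-1$ in general and $\nu=k$ for a single source.*

*Proof* Start with the correct values on singletons and $+\infty$ elsewhere. In each round, evaluate the right side of (2) for all states with $|S|\ge2$, using the previous table. After $i$ rounds the table is correct for $|S|\le i+1$, so $O(T)$ rounds suffice. It is enough to compute the inner minima of (2) at one node $u$, for all $S$, in time $O(T^{\mu\nu})$.

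Cut the boundary line open before $v_{0,1}$, and color each split as in the proof of Theorem 2. The *pattern* of the split records, for each line, the sequence of colors of its maximal monochromatic blocks. Only $O(1)$ patterns occur, and we treat them one at a time.

Let $p$, $q$ and $r$ be the vectors of positions of the color changes of types $\{0,1\}$, $\{1,2\}$ and $\{0,2\}$, respectively. Any two of these vectors have total length at most $2\nu$. Given the pattern, $(p,q)$ determines $S_1$, $(q,r)$ determines $S_2$, and $(p,r)$ determines $S_1\cup S_2$.

Call such a pair *consistent* if its positions occur in the strict order that the pattern prescribes and the set it determines is admissible. Any two positions appear together in one of the pairs. Hence $(p,q,r)$ describes a split with this pattern if and only if all three pairs are consistent.

Put $P_{pq}=F(S_1,u)$ and $Q_{qr}=F(S_2,u)$ for consistent pairs, and $+\infty$ otherwise. A sufficiently large number can stand for $+\infty$. At a consistent pair $(p,r)$, the min-plus product is the minimum over all splits of the corresponding set that have this pattern.

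Let $\ell\le\nu$ be the smallest of the three lengths, and cut the matrices into square blocks of side $(2T)^\ell$, padding if necessary. There are $O(T^{2\nu-2\ell})$ block products. Their total time is $O(T^{2\nu+(\mu-2)\ell})=O(T^{\mu\nu})$.

Finally, the traceback visits $O(T)$ states. At each one we can try all $u$ and all $S_1\in\mathcal F$ in $O(LT^{2\nu+1})$ time, which is within the bound. □

*Remark 2* Alman and Vassilevska Williams [2, Theorem 2] give a Las Vegas algorithm for the real min-plus product with expected time $O(N^{2.998})$. Theorem 3 then lowers the coefficient of $k$ from 6 to 5.996, and from 3 to 2.998 for a single source. With this value of $\mu$, it improves on Theorem 2 only for $\nu>500$.

## 4 Encoding a selection problem in a grid.

From now on the grid has exactly the forward and downward arcs. A *fixed-charge* cost is zero at zero and has the form $\phi+\lambda x$ for $x>0$, with $\phi,\lambda\ge0$.

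Fix $h\in\{1,2\}$ and positive integers $g$ and $\kappa$. The *selection problem* has the following data.

- For each $i\in\{1,\dots,g\}$ there are $h\kappa$ sorted lists. Each consists of between 2 and $n$ distinct nonnegative integers, including 0.
- For each $i$ there are integers $\theta_i\ge0$ and $\beta_i$.
- There is a set $\mathcal E$ of pairs $(i,j)$ with $1\le i<j\le g$. It is *noncrossing*: no two pairs $(i,j)$, $(i',j')$ satisfy $i<i'<j<j'$.
- For each $(i,j)\in\mathcal E$ there is a concave function $\gamma_{ij}:\mathbb R\to\mathbb R$. These functions have a common integer Lipschitz constant $\Gamma$.

One number is selected from each list, and $y_i$ is the sum of the numbers selected for index $i$. The goal is to minimize
$$
\Phi(y)=\sum_{i=1}^g(\theta_iy_i^2+\beta_iy_i)+\sum_{(i,j)\in\mathcal E}\gamma_{ij}(y_j-y_i). \tag{5}
$$
Let $D$ be the sum of the largest elements of all lists. Let $R$ be the maximum of $20$, $D$, $|\mathcal E|$, $\Gamma$ and all $\theta_i$ and $|\beta_i|$.

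**Proposition 4** *For every selection problem there is an instance of CFG with the following properties.*

1. *All sources lie in echelon 0. If $h=1$, there is one source and there are $k=\kappa+1$ echelons of sinks. If $h=2$, there are $k=\kappa+2\lceil g/2\rceil$ echelons of sinks. Moreover $T\le2hg+\kappa hg(n+1)$, and $L\le26k$ when $g\le6$.*
2. *For each $(i,j)\in\mathcal E$, one arc has the cost*
$$\gamma_{ij}(x-K_{ij})-\gamma_{ij}(-K_{ij})+\Gamma x \tag{6}$$
*for some integer $K_{ij}$. All other arcs have fixed-charge costs.*
3. *The optimal value is $\min\Phi+C-\sum_{(i,j)\in\mathcal E}\gamma_{ij}(-K_{ij})$ for some integer $C$.*

*The supplies, the fixed-charge coefficients, the $K_{ij}$ and $C$ are integers of absolute value $R^{O(1)}$. They can be computed in $O(LT)$ operations without evaluating any $\gamma_{ij}$.*

*Proof* Put $M=R^8$ and $H=R^6M$. We describe a network, embed it in a grid, assign costs, and identify the optimal flows.

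*The network.* The network is made of descending routes, which we call *lanes*. They come in *couples*, each with a *feeder* on the left and a *carrier* on the right. Every couple passes through $\kappa$ *switches* in series.

A switch with *thresholds* $0=e_1<\dots<e_m=E$ is shown in Figure 1. Node $u_q$ has demand $e_{q+1}-e_q$ for $1\le q<m$, so the total demand is $E$. We call $(u_0,u_1)$ the *tap* and $(u'_q,u_q)$ the *entry* with threshold $e_q$.

```
feeder  carrier
  |       |
  |       v
  |      u'1 --> u'2 --> ... --> u'm
  |       |       |               |
  v       v       v               v
  u0 --> u1  --> u2  --> ... --> um
  |                               |
  v                               v
feeder                         carrier
```

**Fig. 1** A switch.

Each index $i$ has a *near* couple and, if $h=2$, also a *far* couple. Assign its $h\kappa$ lists to its $h\kappa$ switches. Let $Y_s$ be the list of switch $s$ and let $E_s=\max Y_s$. The thresholds of a near switch are the elements of $Y_s$. Those of a far switch are the numbers $E_s-\eta$ with $\eta\in Y_s$. The number $Z$ of switches satisfies $g\le Z\le D\le R$.

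Number the near feeder and the near carrier of index $i$ as lanes $2i-1$ and $2i$. Since $\mathcal E$ is noncrossing, the intervals $[2i,2j-1]$ for $(i,j)\in\mathcal E$ form a laminar family. Add $[1,2g]$ and the singletons, and direct the inclusion tree away from its root. The root is the *main source*, with supply $2gM+D$, and the near lanes begin at the leaves. Let $a_{ij}$ be the arc entering $[2i,2j-1]$.

If $h=1$, every lane ends in its own sink of demand $M$. If $h=2$, every far lane begins at its own source of supply $M$. For each index, the near feeder and the far carrier then end in a common sink of demand $2M$, and so do the near carrier and the far feeder. In both cases total supply equals total demand.

*The embedding.* Let $g'=\lfloor g/2\rfloor$. Assign the lanes to columns $1,\dots,2hg$ in the following order: the far couples of $g',\dots,1$, then the near couples of $1,\dots,g$, then the far couples of $g,\dots,g'+1$. Far lanes, if present, start in echelon 0 and descend vertically.

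Place an interval of depth $d$ in echelon $d$, in the column of its leftmost lane. It reaches each child by running along echelon $d$ to the child's column and taking one downward arc, which is the arc entering that child. Intervals of equal depth use disjoint ranges of columns, and these ranges avoid the lanes that have already begun. The tree fits into echelons $0,\dots,g$.

Using $2hg$ echelons, we can move all lanes to any new columns to the right of all the old ones, keeping their order. The $j$th lane from the right makes its horizontal move in the $j$th of these echelons, so no two lanes meet. We do this $\kappa$ times. Each time, every couple receives a block of $n+1$ columns and arrives in the first two. The next two echelons then hold one switch of every couple, side by side. The sinks of all switches thus occupy $\kappa$ echelons.

If $h=1$, all lanes end in one further echelon. If $h=2$, the pairs of lanes with a common sink form two nested families, side by side, each with at most $2\lceil g/2\rceil$ pairs. Close the pairs of both families from the inside out, in successive echelons, by letting the left lane run forward to meet the right one.

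In total $L=g+\kappa(2hg+2)+(k-\kappa)$, and statement 1 follows. Every grid arc outside this network receives the fixed charge $M^2$.

*Flows in the network.* Consider a feasible flow that uses only arcs of the network. Let $x_s$ be the flow on the tap of switch $s$. Define the *value* of $s$ as $\eta_s=x_s$ if $s$ is near, and as $\eta_s=E_s-x_s$ if $s$ is far. Let $y_i$ and $D_i$ be the sums of $\eta_s$ and of $E_s$ over the switches of index $i$.

At switch $s$ the feeder loses $x_s$ units and the carrier loses $E_s-x_s$ units. Following the far lanes down and the near lanes back up, we find that the near feeder of index $i$ starts with $M+y_i$ units and its near carrier starts with $M+D_i-y_i$ units. Hence
$$
x_{a_{ij}}=K_{ij}+y_j-y_i,\qquad\text{where } K_{ij}=\sum_{i\le i'<j}(2M+D_{i'}). \tag{7}
$$

Order the switches of one index by listing the near ones from top to bottom and then the far ones from bottom to top. Write $\prec$ for this order. Put $\varepsilon_s=1$ for a near switch and $\varepsilon_s=0$ for a far one. The same calculation shows that the carrier brings
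$$
X_s=K_s-\varepsilon_s\eta_s-\sum_{s'\succ s}\eta_{s'},\qquad\text{where } K_s=M+\varepsilon_s\sum_{s'\succeq s}E_{s'}, \tag{8}
$$
units into switch $s$. This is the total flow on its entries. Since $\eta_{s'}\le E_{s'}+x_{s'}$ for every switch,
$$X_s\ge M-D-\sum_{s'}x_{s'}. \tag{9}$$

Call the flow *regular* if every switch uses exactly one entry and its tap carries the threshold of that entry. Every choice of entries gives a regular flow. Indeed, each tap serves exactly the sinks to the left of the chosen entry, and every lane carries at least $M-D>0$ units. Regular flows therefore correspond to selections $\eta_s\in Y_s$.

*The costs.* We first assign *basic costs*. The arc $a_{ij}$ gets the cost (6), which is concave, nonnegative and $2\Gamma$-Lipschitz. In a switch $s$ of index $i$, the entry corresponding to $\eta\in Y_s$ gets the linear cost $2\theta_i(E_s-\eta)x$.

In a regular flow, the entries of index $i$ have basic cost $\sum_s2\theta_i(E_s-\eta_s)X_s$. By (8), this equals
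$$
2\theta_i\sum_{s\prec s'}\eta_s\eta_{s'}
+2\theta_i\sum_s\Big[E_sK_s+\varepsilon_s\eta_s^2-\Big(K_s+\varepsilon_sE_s+\sum_{s'\prec s}E_{s'}\Big)\eta_s\Big]. \tag{10}
$$
The first sum consists of the mixed terms of $\theta_iy_i^2$. Every other term involves the value of only one switch, so it can be corrected by a fixed charge.

To do so, let $m_i$ be the number of pairs of $\mathcal E$ with second entry $i$, minus the number with first entry $i$. For a switch $s$ of index $i$, define
$$
\psi_s(\eta)=\theta_i(1-2\varepsilon_s)\eta^2+\Big[\beta_i-\Gamma m_i+2\theta_i\Big(K_s+\varepsilon_sE_s+\sum_{s'\prec s}E_{s'}\Big)\Big]\eta .
$$
The entry with threshold $e$ and corresponding value $\eta$ gets the additional fixed charge $H+\psi_s(\eta)-Me$. Every tap gets the cost $Mx$. The remaining arcs of the network are free.

In a regular flow, the tap costs cancel the terms $-Me$. By (6), (7) and (10), the total cost is then
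$$
\Phi(y)+C-\sum_{(i,j)\in\mathcal E}\gamma_{ij}(-K_{ij}),\qquad
C=ZH+\sum_i\sum_{s\text{ of index }i}2\theta_iE_sK_s+\Gamma\sum_{(i,j)\in\mathcal E}K_{ij}. \tag{11}
$$

*Some regular flow is optimal.* We begin with estimates. For $\eta\in Y_s$,
$$|\psi_s(\eta)|\le R^3+R(R+R^2+6RM)\le R^4M.$$
So the fixed charge of every entry is at least $H-2R^4M>0$.

The Lipschitz constants of the basic costs, summed over all arcs $a_{ij}$ and one entry per switch, total at most $2\Gamma|\mathcal E|+2RD\le4R^2$. Neither $x_{a_{ij}}$ nor $X_s$ exceeds the total supply, which is at most $5RM$. The basic cost of a flow is therefore at most $20R^3M\le R^4M$. Consequently, every regular flow costs at most
$$
ZH+(Z+1)R^4M\le ZH+2R^5M<M^2/2. \tag{12}
$$

Now take an optimal flow. By (12), it uses no arc outside the network. If some switch used no entry, (9) would give $\sum_sx_s\ge M-D\ge M/2$. The taps alone would then cost at least $M^2/2$, contrary to (12). If more than $Z$ entries were used, their fixed charges would total at least
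$$(Z+1)(H-2R^4M)\ge ZH+(R^6-4R^5)M>ZH+2R^5M,$$
again contrary to (12).

So every switch $s$ uses exactly one entry, with threshold $e(s)$, say. The sinks to the left of this entry are served through the tap, so $x_s\ge e(s)$. Let $\Delta=\sum_s(x_s-e(s))$, and compare the flow with the regular flow that uses the same entries.

The regular flow pays the same fixed charges and saves $M\Delta$ on the taps. By (7) and (8), its flow on each $a_{ij}$ and on each used entry differs by at most $\Delta$. Its basic cost is therefore larger by at most $4R^2\Delta\le M\Delta$. So the regular flow is optimal too, and statement 3 follows from (11). The claims about the size and computation of the data follow from their formulas. □

## 5 Lower bounds for one source and for one echelon of sources.

**Theorem 4** *Fix $k$. Consider an algorithm that, with probability at least $2/3$, returns an optimal flow for CFG with $L\le26k$, sources in echelon 0 and $k$ echelons of sinks.*

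1. *If $k\ge5$, it makes $\Omega(T^{4k-16})$ queries in the worst case.*
2. *If $k\ge2$, it makes $\Omega(T^{2k-2})$ queries in the worst case, even if it only has to handle a single source.*

*Remark 3* For $k\ge9$, the first bound exceeds the single-source upper bound of Theorem 2 on these grids. An echelon of sources is thus provably harder than one source.

We derive Theorem 4 from the construction in the next proof. In the *minimum triangle problem* we are given three $N\times N$ integer matrices $w_{13},w_{35},w_{15}$ and an integer $U\ge1$ that bounds their entries in absolute value. We must compute the minimum of
$$w_{13}(\alpha_1,\alpha_3)+w_{35}(\alpha_3,\alpha_5)+w_{15}(\alpha_1,\alpha_5)$$
over $\alpha_1,\alpha_3,\alpha_5\in\{0,\dots,N-1\}$.

**Theorem 5** *Fix $k\ge7$ and let $d=2k-12$. The minimum triangle problem reduces to one instance of CFG with sources in echelon 0, $k$ echelons of sinks, $L\le26k$ and $T=O(N^{1/d})$. The instance is built in $O(T)$ operations on integers of absolute value $(NU)^{O(1)}$. Each query is answered with $O(1)$ matrix lookups and $O(1)$ arithmetic operations, including rounding. The same holds with a single source for $k\ge2$ and $d=k-1$.*

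*Proof* We apply Proposition 4 with $g=6$. Take $h=2$ and $\kappa=k-6$ in the first case, and $h=1$ and $\kappa=k-1$ in the second. Each index then has $d$ lists. By repeating a row and a column we may assume that $N=n^d$ with $n\ge2$.

Put $\sigma_3=N$, $\sigma_5=N^2$, and $\sigma_i=1$ for the other indices. For $m=0,\dots,d-1$, give an odd index $i$ the list $\sigma_in^m\{0,\dots,n-1\}$, and give an even index the list $n^m\{0,\dots,2n-2\}$. All lists have fewer than $2n$ elements. The number $\alpha_i=y_i/\sigma_i$ ranges over $\{0,\dots,N-1\}$ for odd $i$ and over $\{0,\dots,2N-2\}$ for even $i$.

Let $\Lambda=2UN^4$, and consider
$$
\Lambda\sum_{I}\Big(\sum_{i\in I}\alpha_i-(2N-2)\Big)^2+w_{13}(\alpha_1,\alpha_3)+w_{35}(\alpha_3,\alpha_5)+w_{15}(\alpha_1,\alpha_5), \tag{13}
$$
where $I$ runs over $\{1,2,3\}$, $\{3,4,5\}$ and $\{1,5,6\}$. Each triple has its own even index, which can make its square vanish for any values of the odd indices. The minimum of (13) is therefore the minimum triangle weight.

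We now write (13) in the form (5), up to a known constant. Let $\mathcal E$ consist of the nine pairs contained in the triples. They are the sides of a hexagon and three noncrossing diagonals. For $(i,j)\in\mathcal E$, the number $\lambda_{ij}=\Lambda/(\sigma_i\sigma_j)$ is an integer of size at least $2U$, and
$$2\Lambda\alpha_i\alpha_j=\lambda_{ij}\big(y_i^2+y_j^2-(y_j-y_i)^2\big).$$
Expanding the squares in (13) thus gives integers $\theta_i\ge0$ and $\beta_i$, together with a term $-\lambda_{ij}(y_j-y_i)^2$ for each pair.

If $i<j$ are both odd, then $\sigma_j/\sigma_i\ge N$. Hence $\xi=\sigma_j\alpha_j-\sigma_i\alpha_i$ determines $(\alpha_i,\alpha_j)$, and integer division recovers them. Put $\tilde w_{ij}(\xi)=w_{ij}(\alpha_i,\alpha_j)$ for these integers $\xi$. Put $\tilde w_{ij}(\xi)=0$ for all other integers and for all other pairs. Define
$$\gamma_{ij}(\xi)=-\lambda_{ij}\xi^2+\tilde w_{ij}(\xi)\qquad(\xi\in\mathbb Z,\ |\xi|\le N^3).$$
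This range contains every possible value of $y_j-y_i$. Interpolate linearly, and extend the first and last pieces to all of $\mathbb R$.

The second differences are at most $-2\lambda_{ij}+4U\le0$, so $\gamma_{ij}$ is concave. It has Lipschitz constant $\Gamma=3\Lambda N^3$, and evaluating it reads at most two matrix entries. Proposition 4 now gives the instance. □

*Remark 4* Theorems 3 and 5 constrain the coefficient of $k$ in the time exponent from both sides. An $O(N^\mu)$ min-plus product gives the exponent $2\mu k+O(1)$. An exponent $2\mu k+o(k)$ solves the minimum triangle problem in time $O(N^{\mu+\epsilon})$ for every $\epsilon>0$.

*Proof (of Theorem 4)* Repeat the preceding construction with $g=3$, keeping only the triple $\{1,2,3\}$ and the matrix $w_{13}$, and with $U=1$. Proposition 4 now allows $\kappa=k-4$ for $h=2$, and $\kappa=k-1$ for $h=1$. For a given large $T$, choose $n=\Theta(T)$ and pad the grid with unused columns. Put $N=n^{h\kappa}$.

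Suppose that $w_{13}$ is either zero or has a single nonzero entry, equal to $-1$. The optimal value distinguishes these cases. Only the cost of the arc $a_{13}$ depends on the matrix. An algorithm that makes $Q$ queries, followed by an evaluation of the flow it returns, therefore distinguishes the cases while reading $O(Q+1)$ entries.

Such a procedure must read $\Omega(N^2)$ entries. Indeed, suppose that it reads at most $Q'$. On the zero matrix, some entry is read with probability at most $Q'/N^2$. Setting that entry to $-1$ changes the probability of either answer by at most this amount, so $Q'/N^2\ge1/3$.

Hence $Q=\Omega(T^{2h\kappa})$. The exponent is $4k-16$ for $h=2$ and $2k-2$ for $h=1$. □

The last result does not rely on an oracle. ETH asserts that, for some $\delta>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{\delta n})$.

**Theorem 6** *Assume ETH. There is an $\epsilon>0$ such that, for every sufficiently large fixed $k$, CFG with one source, $k$ echelons of sinks, $L\le26k$ and integer fixed-charge costs cannot be solved in time $O(|I|^{\epsilon k})$, where $|I|$ is the binary length of the input.*

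*Proof* By the sparsification lemma [7], ETH also excludes time $O(2^{\delta m})$ for formulas with $m$ clauses, for some $\delta>0$. The textbook reduction from 3-SAT to Subset Sum produces linearly many numbers of linear length. So there is a $\delta>0$ such that Subset Sum on $m$ positive integers of $O(m)$ bits has no $O(2^{\delta m})$ algorithm. Let $\epsilon=\delta/3$ and $k\ge\max\{2,1/\epsilon\}$.

Divide the integers evenly into $\kappa=k-1$ groups, and list the distinct subset sums of each group. For the target $y^*$, apply Proposition 4 with $h=g=1$, $\mathcal E=\emptyset$, $\theta_1=1$ and $\beta_1=-2y^*$. Then $\Phi(y)=(y_1-y^*)^2-(y^*)^2$, so the optimal value decides the Subset Sum instance.

All costs are fixed-charge costs. The size of the instance and the time to build it are $2^{m/\kappa}m^{O(1)}$. Since $\epsilon k\ge1$ and $k/\kappa\le2$, the assumed algorithm would decide Subset Sum in time $2^{2\epsilon m}m^{O(1)}=O(2^{\delta m})$, a contradiction. □

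## 6 Future work and open problems.

We have determined the query exponent only up to an additive constant. It lies between $4k-16$ and $4k-1$ for an echelon of sources, and between $2k-2$ and $2k+1$ for one source. The gap matters most for small $k$. In particular, we do not know whether the $O(LT^{10})$ time bound for two echelons of sinks can be improved.

For large $k$, our upper bound on time uses the min-plus product, while our reduction starts from the minimum triangle problem. Can one of these two problems serve on both sides?

Finally, for explicit fixed-charge costs, Theorem 6 shows under ETH that the exponent is linear in $k$, but it does not identify the coefficient.
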